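# CeGS: Worst-Case Robustness Certification of Lipschitz Closed Loops at Instance-Competitive Query Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampled robustness certificate for a deployed policy usually covers only the attack distribution that was sampled. Covering every attack can require exponentially many simulator queries, which leaves open what it costs on the system at hand. We study this question for simulators that have a known Lipschitz bound and can be queried at any state. One counterexample-guided procedure, CeGS, certifies the paired-degradation criterion of Taheri et al. against all precommitted sparse attacks. On every such simulator, its query count is within a polynomial factor of that of the best sound randomized certifier tailored to that simulator. The factor does not depend on the state dimension. The competitor must meet a slightly stricter specification, be sound for a seven times larger Lipschitz bound, and allow arbitrary dependence of the noise across time.

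For smooth, exponentially stable loops that satisfy the specification with a margin, the cost is linear in the state dimension and polynomial in the horizon and attack cardinality, with the other parameters fixed. Soundness does not rely on stability. When the noise is an explicit input with a known bounded law, a variant competes in the same sense with every error-free certifier, even for adaptive attackers. Exponential lower bounds show that the main restrictions cannot simply be dropped. All bounds count queries and solver calls, not running time.

## 1 Introduction

A reinforcement learning (RL) policy can lose much of its return when it is attacked at a few well-chosen moments (Lin et al., 2017). Taheri et al. (2026) measure this loss by running the attacked and unattacked episodes on the same randomness. Their Problem 1 asks for which budgets $(K,b)$ the loss is at most $\alpha$ with probability at least $\rho$, for *every* precommitted attack that alters at most $K$ actions by at most $b$. Their finite-sample procedure, FoSeRL, proves this only on average over a declared attack distribution, which an attacker need not follow.

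No method can close this gap cheaply on all systems, because a black box can hide one harmful plan among exponentially many. Particular systems can still be easy. Different attacks may lead to the same states, perturbations may decay, or the margin may be large. We ask whether one procedure can exploit whatever makes a system easy, without being told what it is and without losing soundness when it is absent.

**Contributions.** All results assume a known regularity bound and queries at arbitrary states.

***(i)*** We define a quantity $H$, depending on the simulator, that bounds the cost of every sound certifier from below (Theorem 1). Soundness here allows noise with arbitrary dependence across time. Counterexample-guided sampling (CeGS) attains $H$ up to a polynomial factor, given slack in the specification and a constant factor in the regularity bound (Theorem 2). The guarantee holds whichever counterexamples the solver returns.

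***(ii)*** For explicit noise with a known bounded law, we prove the analogous guarantee relative to error-free certifiers and for any family of attackers (Theorem 3).

***(iii)*** For smooth, exponentially stable loops with a margin, we bound $H$ independently of the state dimension and of $K$ (Theorem 4).

***(iv)*** We prove three exponential lower bounds. They apply when the regularity factor is close to one, when the competitor in (ii) may err, and when seeds cannot be shared (Theorem 5).

**Related work.** Policy smoothing gives worst-case guarantees for a policy with added noise (Kumar et al., 2022; Wu et al., 2022). FoSeRL and CORE-RL (Santhosh GS et al., 2026) leave the policy unchanged and certify a specified perturbation setting. Data-driven barrier methods obtain uniform guarantees from Lipschitz bounds by sampling the state space densely, at a cost exponential in its dimension (Nejati et al., 2023; Salamati et al., 2024). Simulation-based verification exploits sensitivity or contraction information (Donzé and Maler, 2007; Duggirala et al., 2013). These works do not compare their cost with that of all sound methods on the same system.

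The closest results of that kind concern certified optimization of a single Lipschitz function (Hansen et al., 1991; Bachoc et al., 2021; Zhao, 2026). They are univariate or have constants that depend on the dimension. Here the unknown maps are composed over time, they vary with the seed, and the specification quantifies over all plans. The benchmark is instance optimality (Fagin et al., 2003; Grossman et al., 2020).

We borrow several ideas. The loop is counterexample-guided refinement (Clarke et al., 2000) on a fixed batch of seeds (Ng and Jordan, 2000). The quantity $H$ adapts randomized certificate complexity (Aaronson, 2008). Querying an entire counterexample because it must meet every certificate goes back to Blum and Impagliazzo (1987). Our charging argument resembles the analysis of mesh refinement (Ruppert, 1995). Theorem 4 uses fading memory (Boyd and Chua, 1985), and Theorem 5 uses a hidden combination lock (Krishnamurthy et al., 2016).

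## 2 Problem Formulation

Proofs appear in Appendix A. States lie in $\mathbb R^n$, perturbations lie in $\mathbb R^m$, and the steps are $t=0,\dots,T-1$. On vectors and matrices, $|\cdot|$ denotes the Euclidean and operator norms.

**Assumption 1 (Seeded simulator).** A seed $\omega$ is drawn from a complete probability space $(\Omega,\mathbb P)$. It measurably determines an observable initial state $x_0(\omega)$ and step maps $f_t^\omega:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$. A query $(\omega,t,z)$ returns $f_t^\omega(z)$, for any $z$.

The policy is part of the step map. The reward of a step is $r(x_{t+1})$ for a known 1-Lipschitz function $r$. The model of Taheri et al. takes this form once the reward is appended to the state as a coordinate.

**Assumption 2 (Regularity).** Let $\mathcal C_0(L)$ be the set of tuples $g=(g_t)_{t<T}$ of $L$-Lipschitz maps. Let $\mathcal C_1(L)$ be the subset whose maps also have $L$-Lipschitz Jacobians. For known $k\in\{0,1\}$ and $L\ge1$, every $f^\omega$ lies in $\mathcal C_k(L)$.

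**Definition 1 (Paired degradation).** Fix $1\le K\le T$, $b>0$ and $p\in\{1,2,\infty\}$. Let $\mathcal A_{\rm adv}(K,b)$ be the set of plans $a=(\Delta_t)_{t<T}$ with at most $K$ nonzero entries, each of $\ell_p$ norm at most $b$. Let $\mathcal A$ be a known nonempty subset, by default the whole set.

The run of $a$ in $g$ starts at $x_0(\omega)$ and follows $x^a_{t+1}=g_t(x^a_t,\Delta_t)$. The nominal run $x^0$ is the run of the zero plan. For $\gamma\in(0,1]$, put
$$V(x)=\sum_{t<T}\gamma^t r(x_{t+1}),\qquad D(a;g,\omega)=V(x^0)-V(x^a).$$
The simulator is *$(\alpha,\rho)$-performant* if $\mathbb P(D(a;f^\omega,\omega)\le\alpha)\ge\rho$ for all $a\in\mathcal A$.

**Definition 2 (Certifier).** A certifier is a randomized adaptive query algorithm. It may know $(\Omega,\mathbb P,x_0)$ and choose seeds freely. If $k=1$, it may also receive the Jacobian with each answer.

It is *sound at $(\alpha,\rho)$* for a class of simulators if it accepts each member that is not $(\alpha,\rho)$-performant with probability at most $1/3$. It *certifies $f$ at cost $Q$* if, with probability at least $2/3$, it accepts $f$ within $Q$ queries.

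A certifier may be built around one particular $f$, with the best barrier function and test points hard-coded. It must still be sound on the rest of the class. Under Assumptions 1 and 2, each step map may depend on the whole seed, so soundness cannot rest on independence across time. Section 4.2 treats a model in which it can.

**Problem 1 (Instance-competitive certification).** Find one sound certifier whose cost on each simulator is comparable to that of the best sound certifier for that simulator.

## 3 Methodology

To accept, a certifier must rule out every alternative system in which some plan does too much harm. We measure the query effort this requires, seed by seed.

Let $\mathrm{Dis}(g,\omega)$ be the set of pairs $(t,z)$ at which $g_t$ and $f_t^\omega$ differ in value or, if $k=1$, in Jacobian.

**Definition 3 (Guard).** A *guard* is a measurable family of finite measures $\lambda_\omega$ on pairs $(t,z)$. Given $L'\ge L$ and $\alpha$, it *blocks* plan $a$ on seed $\omega$ if
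$$\lambda_\omega(\mathrm{Dis}(g,\omega))\ge1\quad\text{for every }g\in\mathcal C_k(L')\text{ with }D(a;g,\omega)>\alpha .$$
Let $H_{L'}(\alpha,\rho)$ be the infimum of the expected total mass over guards that block each $a\in\mathcal A$ with probability at least $\rho$.

A guard may depend on the seed, and different plans may be blocked on different seeds. The first freedom reflects shared randomness. The second reflects that the attack is precommitted.

**Theorem 1 (Cost of any certifier).** *Under Assumptions 1 and 2, let $L'\ge L$. If a certifier that is sound at $(\alpha,\rho)$ for $\mathcal C_k(L')$ certifies $f$ at cost $Q$, then $H_{L'}(\alpha,\rho)\le4Q$.*

## 4 Data-Driven Worst-Case Certification

Fix $\alpha$ and $\rho\in(0,1)$, slacks $\zeta>0$ and $\epsilon\in(0,1-\rho]$, and an error level $\beta\in(0,1/3]$. Set
$$\bar b=1+b\sqrt m,\qquad \bar L=145L,\qquad \eta=\frac{\min\{1,\zeta\}}{8T\bar L^{T}},\qquad R=T\bar bL^T,$$
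$$\Lambda=1+\log_2\frac{2R}{\eta},\qquad N=\Big\lceil\frac{8}{\epsilon^2}\Big(Km\Lambda+\ln\frac2\beta\Big)\Big\rceil .$$
Although $\eta$ is exponentially small, it enters the query bounds only through
$$\Lambda=O\big(T\log(2L)+\log(\bar b/\min\{1,\zeta\})\big).$$

### 4.1 Counterexample-Guided Sampling

To *probe* a point $s$ at step $t$ is to query $f_t^\omega(s)$. If $k=1$, a probe also forms the forward-difference Jacobian $\hat A_s$ with step $\eta/\sqrt{n+m}$. A probe therefore uses $d_k$ value queries, where $d_0=1$ and $d_1=1+n+m$. For a given seed, $S_t$ denotes the set of points probed at step $t$.

**Definition 4 (Consistent run).** Let $\xi_0=x_0(\omega),\xi_1,\dots,\xi_T$ be states and put $z_t=(\xi_t,\Delta_t)$. The sequence is a *consistent run* of $a$ if, for all $t$ and all $s\in S_t$,
$$|\xi_{t+1}-f_t^\omega(s)|\le L|z_t-s| \tag{1}$$
and, if $k=1$,
$$|\xi_{t+1}-f_t^\omega(s)-\hat A_s(z_t-s)|\le\tfrac L2|z_t-s|\,\big(|z_t-s|+\eta\big). \tag{2}$$
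It is *harmful* if $V(x^0)-V(\xi)>\alpha$, where $x^0$ is the true nominal run. Its *gaps* are $\ell_t=\mathrm{dist}(z_t,S_t)$.

> **Algorithm 1: CeGS**
>
> 1. Draw $N$ independent seeds. On each, probe the points $(x_t^0,0)$ of the nominal run.
> 2. Ask a solver for any *counterexample*: one plan $a\in\mathcal A$, with harmful consistent runs of $a$ on at least $(1-\rho-\epsilon/4)N$ of the seeds. If there is none, **accept**.
> 3. If all gaps of these runs are below $\eta$, return **inconclusive**.
> 4. Probe every point $z_t$ of each run, on that run's seed. Return to step 2.

The algorithm only draws and replays seeds, and does not need to know their law. For the default attack class with $r$ a coordinate, step 2 is one existential problem over the reals, of size polynomial in the data collected.

We compare CeGS with certifiers that are sound for $\mathcal C_k(CL)$, in three regimes. The regime affects only the analysis.

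| Regime | $k$ | Regularity factor $C$ | Radius $\theta$ | Extra overhead $\chi$ |
|---|---|---|---|---|
| R1 | 0 | $7$ | $1/3$ | $1$ |
| R2 | 1 | $145$ | $1/3$ | $1$ |
| R3, for $\delta\in(0,1]$ | 0 | $1+\delta$ | $e^{2/\delta}$ | $(1+4\theta)^{n+m}$ |

The first lemma realizes a harmful consistent run by changing the simulator only near that run. A guard that blocks the plan must therefore have mass there.

**Lemma 1 (Localization).** *Let $\xi$ be a harmful consistent run of $a$ on $\omega$, at any time after step 1. Then every $\ell_t\le R$. Moreover, some $g\in\mathcal C_k(CL)$ satisfies*
$$\mathrm{Dis}(g,\omega)\subseteq U(\xi):=\{(t,z):\ \ell_t\ge\eta,\ |z-z_t|<\theta\ell_t\}$$
*and $D(a';g,\omega)>\alpha-\zeta$ for every plan $a'$ with $\max_t|\Delta_t-\Delta_t'|\le\eta$.*

The second lemma limits how often the same mass can be used.

**Lemma 2 (Charging).** *Let a nonempty finite set $S\subset\mathbb R^{n+m}$ grow in rounds, and fix a point $q$. Say that a round charges $q$ if it adds a point $z$ whose distance $\ell$ to the previous set satisfies $\eta\le\ell\le R$ and $|z-q|<\theta\ell$. Then at most $\chi\Lambda$ rounds charge $q$.*

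**Theorem 2 (CeGS certificate).** *Under Assumptions 1 and 2, Algorithm 1 halts. The following statements hold whichever counterexamples the solver returns.*

1. ***Soundness.*** *If $f$ is not $(\alpha,\rho)$-performant, the algorithm accepts with probability at most $\beta$.*
2. ***Completeness.*** *If $f$ is $(\alpha-2\zeta,\rho+\epsilon)$-performant, it accepts with probability at least $1-\beta$.*
3. ***Cost.*** *In any regime, suppose $H=H_{CL}(\alpha-\zeta,\rho+\epsilon)$ is finite. With probability at least $1-\beta$, the algorithm accepts after at most $8\chi\Lambda(H+1)/\epsilon$ counterexamples and $9\chi d_kNT\Lambda(H+1)/\epsilon$ queries.*

*In particular, suppose some certifier that is sound at $(\alpha-\zeta,\rho+\epsilon)$ for $\mathcal C_k(CL)$ certifies $f$ at cost $Q$. Then, with probability at least $1-\beta$, Algorithm 1 accepts within*
$$O\!\left(\chi\,d_k\,T\Lambda\,\frac{Km\Lambda+\log(1/\beta)}{\epsilon^{3}}\right)(Q+1) \tag{3}$$
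*queries.*

In regime R1 the overhead is $KmT^3/\epsilon^3$ up to logarithmic factors, for every state dimension. Regime R3 shows that, in fixed dimension, the same algorithm competes with a regularity factor arbitrarily close to one. Attack classes are nested, so acceptance at $(K,b)$ also certifies all smaller budgets.

### 4.2 Explicit Noise and Adaptive Attackers

A certifier may know exactly how the noise enters, for instance as an independent input at each step. The next model gives this knowledge to both CeGS and its competitor.

**Assumption 3 (Explicit noise).** The seed $\omega=(x_0,w_0,\dots,w_{T-1})$ has a known law, and each component is supported on a Euclidean set of diameter at most $B$. There is one unknown $L$-Lipschitz map $F$, with $L\ge1$ known, such that $f_t^\omega(x,\Delta)=F(x,\Delta,w_t)$. It can be queried at any point.

Fix any known family of *attackers*, meaning measurable maps $\omega\mapsto a(\omega)\in\mathcal A$, and require performance against each of them. Constant maps give precommitted attacks. Nonanticipating maps give attackers that adapt to the entire past.

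Call a finite set of points *sufficient* if every $11L$-Lipschitz map that agrees with $F$ on it is $(\alpha-\zeta,\rho+\epsilon)$-performant. If a deterministic certifier never errs on that class and accepts $F$, then the points it queried are sufficient. This includes deterministic barrier and abstraction methods with Lipschitz margins.

> **Algorithm 2: CeGS with explicit noise**
>
> 1. Query $F$ along one nominal run.
> 2. Choose, by any measurable rule, an $L$-Lipschitz map $g$ that matches all answers and an attacker with $\mathbb P(D(a(\omega);g,\omega)>\alpha)>1-\rho$. If there is none, **accept**.
> 3. Draw a fresh $\omega$ and compute the nominal and attacked runs in $g$. Query $F$ at their $2T$ input points. Return to step 2.

**Theorem 3 (Error-free certificate).** *Under Assumption 3, Algorithm 2 accepts only if $F$ is $(\alpha,\rho)$-performant. If a sufficient set of size $Q$ exists, it accepts after at most $T+2T\Lambda Q/\epsilon$ queries in expectation. Here $R$ and $\Lambda$ are computed with $\bar b+2B$ in place of $\bar b$.*

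## 5 Stable Loops and Lower Bounds

Full-dimensional noise spreads the state over a region that needs exponentially many points to cover. Once the seed is fixed, however, the state of a stable loop depends mainly on the last few perturbations.

**Theorem 4 (Stable loops).** *Let Assumptions 1 and 2 hold with $k=1$, and let $\mathcal A=\mathcal A_{\rm adv}(K,b)$ and $\Gamma,\tau\ge1$. Call a seed stable if, along the run of every admissible plan, the state Jacobians $A_t$ satisfy*
$$|A_{t-1}\cdots A_s|\le\Gamma e^{-(t-s)/\tau}\qquad(0\le s\le t\le T).$$
*Suppose that a seed is stable with probability at least $1-\epsilon$ and that $f$ is $(\alpha-2\zeta,\rho+2\epsilon)$-performant. Put $G=\sum_{t<T}\gamma^t$ and $Z=2\Gamma\tau L\bar b(1+G/\zeta)$. Then, for an absolute constant $c$,*
$$H_{145L}(\alpha-\zeta,\rho+\epsilon)\le T\exp(c\,m\tau\ln^2Z).$$
*For fixed $m,b,L,\Gamma,\tau,G/\zeta,\epsilon,\beta$, Algorithm 1 therefore accepts within $O(nKT^4)$ queries with probability at least $1-\beta$.*

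The ratio $G/\zeta$ stays bounded under a fixed discount $\gamma<1$ and fixed slack, or when the slack is proportional to the horizon. The algorithm is not given $\Gamma$ or $\tau$, and it remains sound on unstable loops.

**Theorem 5 (Limits of the comparison).** *The following statements hold, with $T$ sufficiently large in (b) and (c).*

*(a) **Regularity factor.** There is a family of deterministic simulators in $\mathcal C_0(1)$ with $T=K=b=1$ and $n=m$. Each is certified at cost $2$ by some certifier sound at $(0.6,1)$ for $\mathcal C_0(1.1)$. Any single certifier sound at $(0.7,1/2)$ for $\mathcal C_0(1)$ needs cost at least $e^{m/21}/6$ to certify all of them.*

*(b) **Randomized competitors.** Under Assumption 3, with precommitted plans $\mathcal A=\{0,1\}^T$ and $n=T+2$, there is a family of 6-Lipschitz maps. Each is certified at cost $80T^2$ by some certifier sound at $(0,0.9)$ for all maps. Any single certifier sound at $(1/2,1/2)$ for 6-Lipschitz maps needs cost more than $2^{T/5}$ to certify all of them.*

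*(c) **Shared seeds.** For the same $\mathcal A$ and $n$, there is a simulator in $\mathcal C_0(6)$ with i.i.d. step noise that Algorithm 1 certifies at $(1/2,1/2)$ at cost $O(T^5)$. If each query instead uses fresh hidden noise, every certifier sound at $(1/2,1/2)$ for such simulators needs cost more than $2^{T/5}$ on it.*

## 6 Discussion

**What the guarantee means.** Up to the stated slack, finding a worst-case certificate takes only polynomially more queries than checking the best one. CeGS never computes a guard. Each counterexample is forced to pass near the guard's mass, and probing it makes measurable progress.

**The role of pairing.** Taheri et al. use shared randomness to define the loss. Theorems 4 and 5(c) show that it is also a resource for verification, because one query can serve many plans on the same seed.

**Limitations.** The solver calls may be intractable, and exact simulator answers are assumed. A valid regularity bound is required, which may exclude contact dynamics. The smooth results also exclude hard clipping. The larger regularity bound can make the competitor's task substantially harder, although Theorem 5(a) shows that some such allowance is necessary. Statistical competitors that rely on independent step noise fall outside Theorems 2 and 3, and Theorem 5(b) rules out a guarantee against all of them. We have not optimized the constants or the polynomial in (3).

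## Appendix A: Proofs

### A.1 Preliminaries

**Propagation of small errors.** Let the maps $g_t$ be $\bar L$-Lipschitz. Let $y$ be the run of a plan $(\Delta_t')$ in $g$, and let $\xi$ be a sequence with $\xi_0=y_0$. Then
$$|\xi_{t+1}-g_t(\xi_t,\Delta_t')|\le2\bar L\eta\ \text{ for all }t\quad\Longrightarrow\quad|V(\xi)-V(y)|\le\zeta/2. \tag{4}$$
Indeed, $|\xi_{t+1}-y_{t+1}|\le\bar L|\xi_t-y_t|+2\bar L\eta$. Since $\bar L\ge2$, this gives $|\xi_t-y_t|\le4\bar L^t\eta$. Finally, $4T\bar L^T\eta\le\zeta/2$.

**Measurability.** We use the measurable projection and selection theorems (Castaing and Valadier, 1977, Chapter III). A measurable subset of the product of a complete probability space and a Polish space has a measurable projection, and it admits a measurable selection on that projection.

The space $\mathcal C_k(L')$ is Polish under locally uniform convergence. For a guard $\lambda$ and a plan $a$, the set
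$$\{(\omega,g):\ D(a;g,\omega)>\alpha,\ \lambda_\omega(\mathrm{Dis}(g,\omega))<1\}$$
is measurable. Hence the seeds on which $a$ is not blocked form an event, and a witnessing $g^\omega$ can be chosen measurably on it.

### A.2 Proof of Theorem 1

Make the certifier reject whenever it would exceed $Q$ queries. This preserves soundness.

Let $M(E)$ be the expected number of its queries $(\omega,t,z)$ that lie in a set $E$ when it runs on $f$. The measure $M$ has mass at most $Q$. Outside some $\mathbb P$-null set $\Omega_0$, its seed marginal is absolutely continuous with respect to $\mathbb P$. There we can disintegrate
$$M=\mathbb P(d\omega)\,\nu_\omega(dt,dz).$$
Put $\nu_\omega=0$ on $\Omega_0$. The guard $\lambda=4\nu$ has expected mass at most $4Q$.

Suppose that it blocks some plan $a$ with probability less than $\rho$. On each unblocked seed outside $\Omega_0$, measurably choose $g^\omega\in\mathcal C_k(L')$ with
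$$D(a;g^\omega,\omega)>\alpha,\qquad\nu_\omega(\mathrm{Dis}(g^\omega,\omega))<1/4 .$$
On all other seeds put $g^\omega=f^\omega$. The simulator $g$ belongs to the class and is not $(\alpha,\rho)$-performant.

Run the certifier on $f$ and on $g$ with the same internal randomness. The executions coincide unless the execution on $f$ makes a query with $(t,z)\in\mathrm{Dis}(g^\omega,\omega)$. The expected number of such queries is at most $1/4$. So $g$ is accepted with probability at least $2/3-1/4>1/3$, contradicting soundness. ∎

### A.3 Proof of Lemma 1

We drop $\omega$ from the notation.

**Size of the gaps.** Let $u_t=|z_t-(x_t^0,0)|$. Applying (1) at the nominal points gives $u_0\le\bar b$ and $u_{t+1}\le Lu_t+\bar b$. Hence $\ell_t\le u_t\le R$.

**Size of the jumps.** The true value $f_t(z_t)$ satisfies (1) in place of $\xi_{t+1}$. If $k=1$, each column of $\hat A_s$ has error at most $L\eta/(2\sqrt{n+m})$, so $|\hat A_s-\nabla f_t(s)|\le L\eta/2$. By Taylor's theorem, $f_t(z_t)$ then also satisfies (2). In particular, true runs are always consistent.

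Put $e_t=\xi_{t+1}-f_t(z_t)$. Comparing the two values through the nearest $s\in S_t$ gives
$$|e_t|\le2L\ell_t,\qquad\text{and}\qquad |e_t|\le2L\ell_t^2\ \text{ if }k=1\text{ and }\ell_t\ge\eta .$$

**The alternative system.** If $\ell_t<\eta$, let $g_t=f_t$. Otherwise write $v=|z-z_t|/\ell_t$ and proceed according to the regime.

- **R1.** Let $g_t(z)=f_t(z)+(1-3v)_+e_t$. The added term is $6L$-Lipschitz.

- **R2.** Let $g_t(z)=f_t(z)+(1-9v^2)_+^2e_t$. The function $y\mapsto(1-|y|^2)_+^2$ is 2-Lipschitz and has an 8-Lipschitz gradient. So the added term is $12L$-Lipschitz, and its Jacobian has Lipschitz constant at most $72|e_t|/\ell_t^2\le144L$.

- **R3.** By (1), the map equal to $f_t$ on $S_t$ and to $\xi_{t+1}$ at $z_t$ is $L$-Lipschitz. Kirszbraun's theorem extends it to an $L$-Lipschitz map $\hat g$ on the whole Euclidean space. Let
$$\psi=\big(1-\tfrac\delta2\ln(1+v)\big)_+,\qquad g_t=(1-\psi)f_t+\psi\hat g .$$
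We have $|\hat g-f_t|\le2L\,\mathrm{dist}(z,S_t)\le2L\ell_t(1+v)$. Almost everywhere, $|\nabla\psi|\le\delta/(2\ell_t(1+v))$. So the locally Lipschitz map $g_t$ has derivative of norm at most $(1+\delta)L$ almost everywhere. Also, $\psi=0$ when $v\ge e^{2/\delta}-1$.

In every regime, $g\in\mathcal C_k(CL)$ and $\mathrm{Dis}(g,\omega)\subseteq U(\xi)$. Moreover, $g_t=f_t$ on $S_t$, so the nominal run is unchanged.

Finally, $|\xi_{t+1}-g_t(z_t)|$ is zero if $\ell_t\ge\eta$, and at most $2L\eta$ otherwise. Replacing $\Delta_t$ by $\Delta_t'$ adds at most $\bar L\eta$. By (4), $D(a';g,\omega)>\alpha-\zeta/2$. ∎

### A.4 Proof of Lemma 2

First let $\theta=1/3$. Before a charging round, $\mathrm{dist}(q,S)$ lies in $(2\ell/3,4\ell/3)$, and hence in $[2\eta/3,4R/3]$. After the round it is less than $\ell/3$, so it has at least halved. It never increases. There are therefore at most $1+\log_2(2R/\eta)=\Lambda$ charging rounds. This argument holds in any dimension.

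In regime R3, group the charging rounds by the interval $[2^i\eta,2^{i+1}\eta)$ that contains $\ell$. There are at most $\Lambda$ groups. Within group $i$, the points $z$ are $2^i\eta$-separated and lie within $\theta2^{i+1}\eta$ of $q$. Comparing volumes bounds their number by $(1+4\theta)^{n+m}$. ∎

### A.5 Proof of Theorem 2

**Halting.** Each execution of step 4 adds, for some seed and step, a point at distance at least $\eta$ from all earlier probes. By Lemma 1, and the bound on $u_t$ in its proof, that point lies within $R$ of the nominal point. This can happen only finitely often.

**Soundness.** Suppose a plan $a^*$ has degradation above $\alpha$ with probability greater than $1-\rho$. By Hoeffding's inequality, this occurs on at least $(1-\rho-\epsilon/4)N$ of the seeds, except with probability $e^{-N\epsilon^2/8}\le\beta$. True runs are consistent. The true runs of $a^*$ therefore form a counterexample in every round, and the algorithm cannot accept.

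**A net of plans.** Give plans the distance $\max_t|\Delta_t-\Delta_t'|$. Cover $\mathcal A_{\rm adv}(K,b)$ by balls of radius $\eta/2$, choosing first a support and then its $K$ entries. Pick one point of $\mathcal A$ from each ball that meets $\mathcal A$. This gives an $\eta$-net $\mathcal N\subseteq\mathcal A$ with
$$\ln|\mathcal N|\le K\ln T+Km\ln(1+4\bar b/\eta)\le Km\Lambda .$$

**Cost.** Put $h=H+1$. Choose a guard of expected mass at most $h$ that blocks every plan with probability at least $\rho+\epsilon$, for the class $\mathcal C_k(CL)$ and the level $\alpha-\zeta$.

Call a seed *light* if its mass is at most $4h/\epsilon$. Call it *good for $a$* if it is light and $a$ is blocked on it. By Markov's inequality, a seed is good for a given plan with probability at least $\rho+3\epsilon/4$.

By Hoeffding's inequality, the following both hold except with probability $(|\mathcal N|+1)e^{-N\epsilon^2/8}\le\beta$:

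- every $a'\in\mathcal N$ has at least $(\rho+\epsilon/2)N$ good seeds in the batch;
- the light seeds in the batch have total mass at most $2hN$.

Assume both. Consider any counterexample, with plan $a$, and let $a'\in\mathcal N$ be within $\eta$ of $a$. The counterexample uses at least $(1-\rho-\epsilon/4)N$ seeds, so at least $\epsilon N/4$ of them are good for $a'$.

Let $\omega$ be such a seed and $\xi$ its harmful run. Lemma 1 gives $g\in\mathcal C_k(CL)$ with $D(a';g,\omega)>\alpha-\zeta$. Because $a'$ is blocked,
$$\lambda_\omega(U(\xi))\ge\lambda_\omega(\mathrm{Dis}(g,\omega))\ge1 .$$
In particular, $U(\xi)$ is nonempty, so the algorithm does not stop at step 3.

Fix a seed and a pair $(t,z)$. Lemma 2, applied to that seed's set $S_t$, shows that $(t,z)$ belongs to $U(\xi)$ in at most $\chi\Lambda$ rounds. Integrate this bound against $\lambda_\omega$ and sum over the light seeds. If $J$ counterexamples occur, we obtain
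$$J\cdot\frac{\epsilon N}{4}\le\chi\Lambda\cdot2hN .$$
Thus $J\le8\chi\Lambda h/\epsilon$, and the algorithm accepts. It makes at most $d_kNT(1+J)$ queries, which proves part 3. Bound (3) follows from Theorem 1.

**Completeness.** By part 3, it suffices to show that $H$ is finite. On each seed, put unit mass on every input point of the nominal run and of the runs of all plans in $\mathcal N$.

If $\mathrm{Dis}(g,\omega)$ has mass below one, then $g$ reproduces all these runs. For $a\in\mathcal A$ with net neighbour $a'$, (4) then gives
$$D(a;g,\omega)\le D(a';f^\omega,\omega)+\zeta/2 .$$
So $a$ is blocked at level $\alpha-\zeta$ whenever $D(a';f^\omega,\omega)\le\alpha-2\zeta$. This event has probability at least $\rho+\epsilon$. Hence $H\le T(|\mathcal N|+1)$. ∎

### A.6 Proof of Theorem 3

The true map always matches the answers, so acceptance implies that it is performant.

Let $\mathcal Q$ be a sufficient set of size $Q$. If it is empty, the algorithm accepts at the first check. Otherwise consider a round with queried set $S$ and chosen map $g$. Put
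$$\ell(z)=\mathrm{dist}(z,S),\qquad u(z)=\min\{\ell(z),\,3\,\mathrm{dist}(z,\mathcal Q)\},\qquad h=g-F .$$
Let $\psi=u/\ell$ off $S$ and $\psi=0$ on $S$. Define $\tilde g=F+\psi h$, which agrees with $F$ on $\mathcal Q$.

The map $h$ is $2L$-Lipschitz and satisfies $|h|\le2L\ell$. The function $u$ is 3-Lipschitz and $0\le u\le\ell$. For $z,z'\notin S$ it follows that
$$|\psi(z)-\psi(z')|\le\frac{|u(z)-u(z')|}{\ell(z)}+\frac{u(z')}{\ell(z')}\cdot\frac{|\ell(z)-\ell(z')|}{\ell(z)}\le\frac{4|z-z'|}{\ell(z)} .$$
Consequently,
$$|\psi(z)h(z)-\psi(z')h(z')|\le|h(z)-h(z')|+|h(z)|\,|\psi(z)-\psi(z')|\le10L|z-z'| .$$
The last bound is immediate if either point lies in $S$. So $\tilde g$ is $11L$-Lipschitz, and by sufficiency it is $(\alpha-\zeta,\rho+\epsilon)$-performant.

Call a point $z$ queried in step 3 *useful* if $\ell(z)\ge\eta$ and $\mathrm{dist}(z,\mathcal Q)<\ell(z)/3$. At any other point, either $\psi=1$ or $\ell<\eta$, and so $|\tilde g-g|\le2L\eta$.

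If a round has no useful point, applying (4) to both runs gives
$$D(a(\omega);\tilde g,\omega)\ge D(a(\omega);g,\omega)-\zeta .$$
The degradation in $g$ exceeds $\alpha$ with probability greater than $1-\rho$. The degradation in $\tilde g$ exceeds $\alpha-\zeta$ with probability at most $1-\rho-\epsilon$. Given the past, each round therefore has a useful point with probability at least $\epsilon$.

As in A.3, comparison with the run from step 1 gives $\ell(z)\le T(\bar b+2B)L^T=R$ at all queried points. A useful point thus charges some $q\in\mathcal Q$ with $\theta=1/3$. By the dimension-free case of Lemma 2, at most $\Lambda Q$ rounds have a useful point. The expected number of executions of step 3 is at most $\Lambda Q/\epsilon$, and each makes $2T$ queries. ∎

### A.7 Proof of Theorem 4

Put $\kappa=2\Gamma\tau$, so that $\kappa\ge\sum_{j\ge0}\Gamma e^{-j/\tau}$. Set
$$\sigma=\min\Big\{\frac\zeta G,\frac1{300\kappa L}\Big\},\qquad\vartheta=\frac{\sigma}{3\kappa L},\qquad W=\lceil\tau\ln(\bar b/\vartheta)\rceil .$$

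**The guard.** Let $\mathcal P_t$ be the set of admissible plans that vanish outside steps $t-W,\dots,t$ and whose coordinates are multiples of $\vartheta/\sqrt m$. It contains the zero plan, and
$$|\mathcal P_t|\le(1+2\bar b/\vartheta)^{m(W+1)}\le\exp(c\,m\tau\ln^2Z).$$
On each seed, put unit mass on the step-$t$ input of the true run of each plan in $\mathcal P_t$, for every $t$.

**It covers every run on a stable seed.** Fix a plan $a$ and a step $t$. Obtain $a'\in\mathcal P_t$ by deleting the entries outside the window and rounding the remaining coordinates toward zero. Every plan on the segment from $a$ to $a'$ is admissible. Differentiating the run along this segment gives
$$|x_t^a-x_t^{a'}|\le\sum_{s<t}\Gamma e^{-(t-1-s)/\tau}L\,|\Delta_s-\Delta_s'|\le\kappa L\big(\vartheta+\bar be^{-W/\tau}\big)\le2\sigma/3 .$$
Also, $|\Delta_t-\Delta_t'|\le\vartheta\le\sigma/3$. So $(x_t^a,\Delta_t)$ is within $\sigma$ of a guarded point.

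**It blocks.** Let $g\in\mathcal C_1(145L)$ have a disagreement set of mass below one on a stable seed. Then $g_t-f_t^\omega$ and its Jacobian vanish at all guarded points. In particular, the nominal run is unchanged. Within $2\sigma$ of a guarded point, Taylor's theorem gives $|g_t-f_t^\omega|\le73L(2\sigma)^2$.

Let $y$ be the run of $a$ in $g$, and put $v_t=y_t-x_t^a$, so that $v_0=0$. Suppose $|v_s|\le\sigma$ for all $s\le t$. For these $s$,
$$v_{s+1}=A_sv_s+e_s,\qquad|e_s|\le\tfrac L2\sigma^2+292L\sigma^2\le300L\sigma^2 .$$
Stability gives $|v_{t+1}|\le300\kappa L\sigma^2\le\sigma$. By induction, $|v_t|\le\sigma$ for all $t$. Hence
$$D(a;g,\omega)\le D(a;f^\omega,\omega)+G\sigma\le D(a;f^\omega,\omega)+\zeta .$$
The guard therefore blocks $a$ at level $\alpha-\zeta$ whenever the seed is stable and the true degradation is at most $\alpha-2\zeta$. This event has probability at least $\rho+\epsilon$, which proves the bound on $H$.

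With the listed parameters fixed, $H=O(T)$, $\Lambda=O(T)$, $N=O(KT)$ and $d_1=O(n)$. Theorem 2 gives the query bound. ∎

### A.8 Proof of Theorem 5

**Part (a).** Take a single seed, $p=2$, $x_0=0$ and $r(x)=-\langle x,e_1\rangle$. For a step map $\varphi(x,\Delta)e_1$, the degradation is $\varphi(0,\Delta)-\varphi(0,0)$. For unit vectors $v,u\in\mathbb R^m$, define
$$\varphi_v(z)=-\big(1.9-|z-(2v,0)|\big)_+,\qquad\varphi^u(z)=\big(0.8-|z-(0,u)|\big)_+ .$$
The family is $\{\varphi_v\}$. The certifier for $\varphi_v$ checks that the first output coordinate is $0$ at $(0,0)$ and $-1.9$ at $(2v,0)$. Every 1.1-Lipschitz map that passes has degradation at most $-1.9+1.1\sqrt5<0.6$.

Each $\varphi^u$ has degradation $0.8$ under the attack $u$. We use the spherical cap bound $\Pr(\langle v,e\rangle\ge s)\le e^{-ms^2/2}$, valid for a uniform unit vector $v$, a fixed unit vector $e$ and $s\ge0$.

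For a fixed query, $\varphi_v\ne0$ requires $v$ to lie in a cap with $s^2=1-0.95^2$. Likewise, $\varphi^u\ne0$ requires $u$ to lie in a cap with $s^2=0.36$. Each event has probability at most $e^{-m/21}$. Comparing both random instances with the zero map shows that their probabilities of acceptance within $Q$ queries differ by at most $2Qe^{-m/21}$. This difference must be at least $1/3$.

**A construction for (b) and (c).** Let $E\subset\mathbb R^T$ be a 1-separated set of $M=2^T$ points in the ball of radius 2, which exists by a volume comparison. States are triples (position, clock, reward), $r$ is the last coordinate, and $\gamma=1$. The initial state is $(e,0,0)$ with $e$ uniform in $E$.

A *cell* is an input $c=((e,t,0),u)$ with $e\in E$, $t\in\{0,\dots,T-1\}$ and $u\in\{0,1\}$. A *table* assigns to each cell an entry $v_c=(e',0,y)$ with $e'\in E$ and $y\in\{0,-1\}$. It defines the step map
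$$F(z)=(0,\ \mathrm{clock}(z)+1,\ 0)+\sum_c(1-2|z-c|)_+\,v_c .$$
At most one summand is nonzero at any point. So $F$ is 6-Lipschitz, and each query can be answered with at most one table lookup.

We define a random *lock* as follows. Draw $a^*\in\{0,1\}^T$ uniformly subject to $a^*_{T-1}=1$. Let $E_0=E$, and let $E_1,\dots,E_{T-1}$ be independent lists of $s=\lceil2^{T/2}\rceil$ i.i.d. uniform points of $E$. A cell is *special* if $e\in E_t$ and $u=a_t^*$. Entries are drawn independently:

- an ordinary cell gets a uniform $e'\in E$ and reward $0$;
- a special cell with $t<T-1$ gets a uniform entry of $E_{t+1}$ and reward $0$;
- a special cell with $t=T-1$ gets a uniform $e'\in E$ and reward $-1$.

The run of $a^*$ visits only special cells, while the nominal run always earns zero. Thus $a^*$ has degradation 1 surely.

Let the *ideal oracle* answer every lookup with a fresh uniform point and reward zero.

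*Claim.* Suppose each lookup in the lock draws its entry afresh. Then $Q\le s$ lookups distinguish the random lock from the ideal oracle with advantage at most
$$\frac{Q^2}{s}+\frac{Qs}{M}+\frac{Q^2}{M}+Q\,2^{1-T}. \tag{5}$$

To prove the claim, first make the special lookups use the positions of each list in order, without repetition. The lists are i.i.d., so this changes the law of the answers by at most $Q^2/s$.

Next, define a modified oracle. It treats a cell with $t\ge1$ as special only if $u=a_t^*$ and $e$ is an entry of $E_t$ that has already been used. It always returns reward zero. Its answers are i.i.d. uniform and independent of $a^*$, so it is the ideal oracle.

The two oracles agree until a lookup names an unused entry of its layer's list, or a special lookup occurs in the last layer. We bound both events under the modified oracle. Unused entries are independent of the past, so the first event has probability at most $Qs/M$.

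Except with probability $Q^2/M$, all answers are distinct. In that case, each last-layer lookup traces back through at most one chain of earlier lookups. It is special only if this chain spells $a^*$, which has probability at most $2^{1-T}$. This proves (5). For $Q\le2^{T/5}$, the bound tends to zero as $T$ grows.

**Part (b).** The family consists of the tables with reward zero and $e'=h_{t,u}(e)$, where each $h_{t,u}$ is a permutation of $E$. There is no transition noise.

The certifier for $h$ checks the answer at $40T$ uniformly random cells for each pair $(t,u)$. If some pair has a mismatch rate above $1/(20T)$, it accepts with probability at most $e^{-2}<1/3$.

Otherwise, recall that permutations preserve the uniform law. By a union bound over steps, the run of any fixed plan follows $h$ with probability at least $0.95$. Both paired runs do so with probability at least $0.9$, and then the degradation is zero. So this certifier is sound at $(0,0.9)$, and it uses $80T^2$ queries.

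For the lower bound, we may assume that no cell is looked up twice. A lock table drawn once then behaves as in the claim. Uniformly random permutations differ from the ideal oracle by at most $Q^2/M$. For large $T$, the two cases therefore cannot be distinguished with advantage $1/3$ using $2^{T/5}$ queries. A sound certifier for the whole family would achieve that advantage.

**Part (c).** Let the $w_t$ be i.i.d. uniform in $E$. At step $t$, use the table whose entries all equal $(w_t,0,0)$. All plans then produce the same run. Guarding the two cells at its current state in each step gives $H_{42}(0,1)\le2T$. Theorem 2 in regime R1, with $\zeta=\epsilon=1/2$ and $\beta=1/3$, gives cost $O(T^5)$.

With fresh hidden noise in each query, this simulator is the ideal oracle. Now fix $a^*$ and the lists, and let the noise at each step be an independent lock table. This is a simulator in $\mathcal C_0(6)$ with i.i.d. step noise, and it is not $(1/2,1/2)$-performant. Averaged over $a^*$ and the lists, its answers are those of the lock in the claim. Bound (5) again rules out cost $2^{T/5}$. ∎
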